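# Calibration for Computer Experiments with Binary Responses: Minimax Rates and the Simulation Budget for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration uses physical data to estimate the unknown parameters of a computer model. For binary responses, Sung et al. (2020) proved that $L_2$ calibration is efficient if an emulator built from $N$ runs has error $o_p(N^{-1/2})$, which binary runs cannot guarantee. We construct an estimator that needs neither this assumption nor any smoothness of the physical process. We assume rectangular domains, uniform physical inputs, a nondegenerate interior optimum, and a simulator probability of Hölder smoothness $s>2$ in its $q$ parameters. Suppose that its parameter gradient has Sobolev smoothness $\beta\ge d/2$ in the $d$ control variables and that the model discrepancy is at most $\delta$. With $n$ physical observations, the minimax error is then of order
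$$n^{-1/2}+N^{-s/(2s+\nu)}+\delta N^{-(s-1)/(2s+\nu)},$$
where $\nu=0$ for sequential designs and $\nu=q$ for fixed designs. The efficient expansion is attainable over the class exactly when the last two terms are $o(n^{-1/2})$. For $\beta<d/2$ a fourth term appears. We determine the rate up to constants for fixed designs with $\beta>0$ and sequential designs with $\beta=0$, and up to a factor $\log n$ in the remaining sequential cases.

## 1. Introduction

Many systems are studied both in the laboratory and by simulation. The simulator usually contains parameters that cannot be measured, and estimating them from the two sources of data is called *calibration* (Kennedy and O'Hagan, 2001). Since no parameter value need reproduce reality, Tuo and Wu (2015) take as the target the value that minimizes the $L_2$ distance between the physical and simulated responses. They construct an efficient estimator of it, and Xie and Xu (2021) give a Bayesian counterpart.

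In cell adhesion assays, both experiments return only a zero or a one. Sung et al. (2020) extended $L_2$ calibration to this setting. Their Theorem 3.1 gives an efficient linear expansion and a normal limit. It assumes that the emulator and its parameter derivatives have uniform error $o_p(N^{-1/2})$. This is faster than the parametric rate, so the theorem does not determine how many binary runs are needed. Sung and Hung (2024, Theorem 4) allow emulator error for count data, but their limit is centered at a parameter that depends on the fitted emulator.

This paper treats the simulation outputs as data. Under the conditions of Section 3, we obtain the conclusion of Sung et al.'s theorem from an explicit condition on $N$, for every measurable physical probability function. When the simulator gradient has Sobolev smoothness at least $d/2$, the condition is also necessary for that conclusion to hold over the class. We also find the minimax rate jointly in $n$, $N$ and the discrepancy, apart from a logarithmic gap for sequential designs with $0<\beta<d/2$.

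Several of the exponents are familiar from problems involving one noisy function. Its minimizer can be located at rate $N^{-(s-1)/(2s)}$ sequentially (Fabian, 1967; Chen, 1988; Polyak and Tsybakov, 1990) and at rate $N^{-(s-1)/(2s+q)}$ passively (Tsybakov, 1990; Akhavan et al., 2022). Nazin et al. (1989) study passive root finding. Zeng et al. (2026) observe, for a temporal-difference calibration target, that finite-difference bias is multiplied by the discrepancy. For particular algorithms they obtain exponents approaching $1/2$ for perfect simulators, and $1/3$ or $1/4$ for imperfect ones. These results do not give the minimax rate in our problem, whose objective depends on a second unknown function observed at only $n$ points.

Section 2 describes the two experiments. Section 3 presents the procedure and the theorems, and Section 4 works out examples. Section 5 concludes. The proofs of the theorems are in the appendices.

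## 2. Experiments with Binary Responses

### 2.1 Physical Experiment

Let $\Omega=[0,1]^d$. We observe independent pairs $(X_i,Y_i)$, $i\le n$, with $X_i$ uniform on $\Omega$ and $Y_i\mid X_i\sim\mathrm{Ber}(\eta(X_i))$. The function $\eta:\Omega\to[0,1]$ is unknown and measurable.

### 2.2 Computer Simulation

Let $\Theta=[-1,1]^q$. Given everything observed earlier, a run at $(x,\theta)$ returns a $\mathrm{Ber}(p(x,\theta))$ variable, where $p$ is unknown and measurable. At most $N$ runs are allowed.

A *fixed design* chooses all inputs in advance, possibly at random, independently of the data. A *sequential design* may choose each input using the physical data and all earlier runs. A *procedure* is a design together with an estimator.

Assumption C1 of Sung et al. (2020) is $\|\hat p_N-p\|_\infty=o_p(N^{-1/2})$. It cannot hold even throughout a one-parameter family.

**Proposition 2.1.** *Fix $\eta$ and a function $p_0$ with values in $[1/4,3/4]$. No design and emulator satisfy C1 for every $p=p_0+t$, $|t|\le1/8$.*

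*Proof.* Otherwise there is an estimator $\hat t$ such that $f_N(t)=P_t(|\hat t-t|\ge cN^{-1/2})\to0$ for every $t$ and $c>0$. Hence $\int f_N\to0$. For small $c$, the Kullback–Leibler divergence between the experiments at $t$ and $t+2cN^{-1/2}$ is at most $1/2$. Pinsker's inequality gives $f_N(t)+f_N(t+2cN^{-1/2})\ge1/2$. Integrating in $t$ gives a contradiction. ∎

## 3. A Calibration Framework with a Simulation Budget

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Omega)$. Put
$$Q(\theta)=\|\eta-p(\cdot,\theta)\|^2,\qquad \theta^*=\arg\min_\Theta Q,\qquad g_\theta=\frac{\partial p}{\partial\theta}(\cdot,\theta).$$
Fix $s>2$, $\beta\ge0$ and $L,\mu>0$. For $\delta\in[0,1]$, let $\mathcal P(\delta)$ be the class of pairs $(\eta,p)$ satisfying the following conditions.

- **A1:** The Hölder norm $\|p(x,\cdot)\|_{C^s(\Theta)}$ is at most $L$ for every $x$.
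- **A2:** The Sobolev norm $\|g_\theta\|_{H^\beta(\Omega)}$ is at most $L$ for every $\theta$. This condition is omitted if $\beta=0$.
- **A3:** $\mathrm{dist}(\theta^*,\partial\Theta)\ge\mu$, and $Q(\theta)-Q(\theta^*)\ge\mu|\theta-\theta^*|^2$ on $\Theta$.
- **A4:** $\|\eta-p(\cdot,\theta^*)\|\le\delta$.

Under A1, any unique interior minimizer with invertible Hessian satisfies A3 for some $\mu$. Condition A4 is vacuous for $\delta=1$. With their Matérn kernels, Sung et al. assume A2 near $\theta^*$ with $\beta>d/2$, and they also require the logit of $\eta$ to lie in $H^\beta$.

**For fixed designs we assume $\beta>0$ throughout.** Constants $c,C$ depend only on $(d,q,s,\beta,L,\mu)$, which the procedure may use.

Set $\nu=0$ for sequential designs and $\nu=q$ for fixed designs. Define
$$\gamma=\frac{s-1}{2s+\nu},\qquad \kappa=\frac{\gamma\beta}{\beta+\gamma d},\qquad a=N^{-s/(2s+\nu)},$$
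$$b_0=N^{-\gamma},\qquad b_1=(1\vee nN\delta^2)^{-\kappa},\qquad b_2=(1\vee N\delta^2)^{-\gamma}.$$
Let $b_*=b_1$ for fixed designs and $b_*=b_1\wedge b_2$ for sequential designs. The rate of interest is
$$R=n^{-1/2}+a+\delta b_0+\delta b_*. \tag{1}$$

### 3.1 Estimation Procedure

We seek the root $\theta^*$ of
$$G(\theta)=\tfrac12\nabla Q(\theta)=\langle p(\cdot,\theta)-\eta,\ g_\theta\rangle .$$
The two factors are estimated from independent runs, as in simulated moment methods (McFadden, 1989).

**Probes.** For $h\in(0,1]$, divide $\Theta$ into $\lceil2/h\rceil^q$ congruent cubes. Put an equispaced tensor grid of $\lceil s\rceil^q$ nodes in each. A *derivative probe* at $(x,\theta)$ runs the simulator at site $x$ and at each node of the cube containing $\theta$. It returns the gradient $D$ at $\theta$ of the polynomial interpolating the outputs.

In a sequential design, a *value probe* $Z$ is one run at $(x,\theta)$. In a fixed design, it is the value at $\theta$ of an interpolant constructed as above with width $N^{-1/(2s+q)}$. A fixed design performs every probe in all cubes in advance, so that $\theta$ can be chosen afterwards.

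Write $\bar p(x)=EZ$ and $\bar g(x)=ED$. Interpolation reproduces polynomials of degree $\lceil s\rceil-1$, so A1 and Taylor's theorem give
$$|Z|\le C,\quad |D|\le C/h,\quad \|\bar p-p(\cdot,\theta)\|_\infty\le Ca,\quad \|\bar g-g_\theta\|_\infty\le Ch^{s-1}. \tag{2}$$
A value probe costs at most $CNa^2$ runs, and a derivative probe at most $Ch^{-\nu}$. An estimate of $G(\theta)$ with *share* $w$ uses at most $wN$ fresh runs and $m$ fresh physical observations, with
$$m=\lfloor wn\rfloor,\qquad M_0=\lfloor cw/a^2\rfloor,\qquad M_1=\lfloor cwNh^\nu\rfloor .$$
It also uses an offset $\tilde\eta:\Omega\to[0,1]$, which is zero unless stated otherwise. There are two versions.

**Projection estimate.** This adapts the projection estimators of quadratic functionals (Laurent, 1996). Divide $\Omega$ into $k$ congruent cubic cells. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil\beta\rceil$, and let $\Phi$ be its kernel.

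Sample $K$ cells without replacement, call their union $A$, and put $\pi=K/k$. Take value probes $Z_j$ and derivative probes $D_l$ at sites $U_j$ and $U'_l$ drawn independently and uniformly from $A$. Set
$$\hat r(x)=\frac{\pi}{M_0}\sum_{j=1}^{M_0}\Phi(x,U_j)\{Z_j-\tilde\eta(U_j)\}-\frac1m\sum_{i=1}^m\Phi(x,X_i)\{Y_i-\tilde\eta(X_i)\},$$
$$\hat G(\theta)=\frac1{M_1}\sum_{l=1}^{M_1}\hat r(U'_l)D_l. \tag{3}$$

**Paired estimate (sequential designs only).** Let $m'=m\wedge M_1$. At each physical site $X_i$, $i\le m'$, average $\lfloor M_1/m'\rfloor$ derivative probes to obtain $\bar D_i$. At each of $M_1$ independent uniform sites $U_j\in\Omega$, take one probe of each kind. Set
$$\hat G(\theta)=\frac1{M_1}\sum_{j=1}^{M_1}\{Z_j-\tilde\eta(U_j)\}D_j-\frac1{m'}\sum_{i=1}^{m'}\{Y_i-\tilde\eta(X_i)\}\bar D_i. \tag{4}$$

**Tuning.** Let $\lceil t\rceil_d=\lceil t^{1/d}\rceil^d$. For a constant $\epsilon\in(0,1]$, take $h=(\epsilon b)^{1/(s-1)}$ and use the first applicable rule.

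- **T1** ($\beta\ge d/2$): use (3) with $b=b_0$ and $K=k=\lceil(\epsilon b)^{-d/\beta}\rceil_d$.
- **T2** ($\beta>0$ and $b_*=b_1$): use (3) with $b=b_0\vee b_*$, $k=\lceil(\epsilon b)^{-d/\beta}\vee n\delta^2\rceil_d$ and $K=\lceil k(1\wedge M_0/m)\rceil$.
- **T3** (sequential design and $b_*=b_2$): use (4) with $b=b_0\vee b_*$.

**Iteration.** Half of the data are used to find a rough starting point $\theta_0$, as described in Appendix B. Let $J=\lceil\log^2(n\wedge N)\rceil$ and $B=\{\theta\in\Theta:|\theta-\theta_0|\le\rho\}$. For small constants $\rho$ and $\sigma$, compute
$$\theta_j=\mathrm{Proj}_B\{\theta_{j-1}-\sigma\hat G(\theta_{j-1})\},\qquad j=1,\dots,J, \tag{5}$$
where step $j$ has share $w_j=1/\{4(J-j+1)^2\}$. These shares sum to less than $1/2$. The sites and widths in (3) do not depend on the data, so for $\nu=q$ the whole design is fixed.

### 3.2 Theoretical Properties

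Below, $L_0,\mu_0>0$ are constants depending only on $(d,q,s,\beta)$. They ensure that the class contains the examples used for the lower bounds.

**Theorem 3.1.** *There is $n_0$, depending only on $(d,q,s,\beta,L,\mu)$, such that the following hold for either type of design, all $n,N\ge n_0$ and all $\delta\in[0,1]$.*

*(i) The estimator (5) satisfies*
$$\sup_{\mathcal P(\delta)}E|\theta_J-\theta^*|^2\le CR^2.$$
*If $\beta\ge d/2$, then $R\asymp n^{-1/2}+a+\delta b_0$, and the procedure does not depend on $\delta$.*

*(ii) If $L\ge L_0$ and $\mu\le\mu_0$, every procedure with that type of design satisfies*
$$\sup_{\mathcal P(\delta)}P\Big\{|\hat\theta-\theta^*|\ge c\big(n^{-1/2}+a+\delta b_0+\delta b_*/\ell_n\big)\Big\}\ge\frac14 .$$
*Here $\ell_n=\log n$ for sequential designs with $0<\beta<d/2$, and $\ell_n=1$ otherwise.*

For the limit theory, let $n\to\infty$, $N=N_n\to\infty$ and $\delta=\delta_n$. Call a sequence $(\eta_n,p_n)\in\mathcal P(\delta_n)$ *admissible* if $\{\eta_n\}$ is relatively compact in $L_2(\Omega)$. This includes every constant sequence in these classes. Suppressing the index $n$, define
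$$V=\nabla^2Q(\theta^*),\qquad W=\int_\Omega\eta(1-\eta)\,g_{\theta^*}g_{\theta^*}^T,\qquad\Sigma=4V^{-1}WV^{-1}.$$
The matrix $\Sigma$ is the efficient covariance of Sung et al. (2020). Our estimator adds one Newton step to (5), with a histogram as offset. It uses the bound $\delta$, and the choice $\delta=1$ is always valid.

**Theorem 3.2.**

*(i) Suppose that*
$$\sqrt n\,(a+\delta b_0+\delta b_*)\to0. \tag{6}$$
*There is a procedure such that, along every admissible sequence,*
$$\hat\theta-\theta^*=2V^{-1}\frac1n\sum_{i=1}^n\{Y_i-\eta(X_i)\}\,g_{\theta^*}(X_i)+o_p(n^{-1/2}). \tag{7}$$
*It also provides an estimate $\hat\Sigma=\Sigma+o_p(1)$. In particular, $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma)$ for a fixed pair $(\eta,p)$.*

*(ii) Let $L\ge L_0$ and $\mu\le\mu_0$. If some procedure satisfies (7) along every admissible sequence, then $\sqrt n(a+\delta b_0)\to0$. This condition is equivalent to (6) if $\beta\ge d/2$. It is also equivalent to (6) for sequential designs with any $\beta\ge0$ and constant $\delta$.*

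*(iii) Suppose that the design is sequential, $\beta>0$, $N/n\to\lambda\in(0,\infty)$ and $\sqrt n\,\delta(b_0+b_*)\to0$. There is a procedure such that, along every admissible sequence with $\Sigma\to\Sigma_\infty$,*
$$\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N\big(0,(1+1/\lambda)\Sigma_\infty\big).$$

Expansion (7) is the conclusion of Sung et al.'s theorem. The factor in (iii) is the one familiar from simulated moments (McFadden, 1989), and we do not claim that it is optimal.

## 4. Examples

### 4.1 Budgets for Efficiency

For $\beta\ge d/2$, Theorem 3.2 gives the following necessary and sufficient budgets for (7). Here $N\gg M$ means $N/M\to\infty$. The sequential column holds for every $\beta\ge0$.

| Discrepancy bound | Sequential design | Fixed design |
|---|---|---|
| $\delta=0$ | $N\gg n$ | $N\gg n^{1+q/(2s)}$ |
| constant $\delta>0$ | $N\gg n^{s/(s-1)}$ | $N\gg n^{(2s+q)/(2s-2)}$ |

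The proof of Sung et al. uses only emulator errors of order $o_p(n^{-1/2})$, so we also compare with that weaker assumption. Suppose $p$ is $s$-smooth in all variables and the runs are uniformly scattered. The optimal uniform error for a first derivative is then $(\log N/N)^{(s-1)/(2s+d+q)}$ (Stone, 1982).

The cell adhesion study has $d=2$ and $q=4$. For $s=3$, the emulator argument therefore requires $N/\log N\gg n^3$. The thresholds in the last row of the table are $n^{5/2}$ for fixed designs and $n^{3/2}$ for sequential designs.

### 4.2 A Nearly Perfect Simulator

Take a sequential design with $s=3$, $N=n$ and $\delta=n^{-1/4}$. If $\beta\ge d/2$, Theorem 3.2(iii) gives a root-$n$ normal limit with twice the efficient covariance. If $\beta=0$, the fourth term of (1) dominates and the minimax rate is $n^{-5/12}$. Thus smoothness in the control variables can change the sequential rate when the discrepancy is small, although it has no effect when $\delta$ is constant.

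## 5. Summary and Concluding Remarks

We have replaced the emulator assumptions in binary $L_2$ calibration by a condition on the number of runs, and removed the smoothness assumption on the physical process. The results concern a new estimator. They require rectangular domains and global smoothness $s>2$ in $\theta$, whereas Sung et al. assume two continuous derivatives near $\theta^*$ together with their emulator conditions.

Three questions remain. The first is the logarithmic gap for sequential designs with $0<\beta<d/2$. The second is adaptation to $s$ and $\beta$, and to $\delta$ when $\beta<d/2$. The third is the effect of common random numbers, which our model of independent runs excludes.

## References

Akhavan, A., Gogolashvili, D. and Tsybakov, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* 16.

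Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57.

Nazin, A. V., Polyak, B. T. and Tsybakov, A. B. (1989). Passive stochastic approximation. *Autom. Remote Control* 50.

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

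Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Sung, C.-L. and Hung, Y. (2024). Efficient calibration for imperfect epidemic models with applications to the analysis of COVID-19. *J. R. Stat. Soc. C* 73. arXiv:2009.12523.

Sung, C.-L., Hung, Y., Rittase, W., Zhu, C. and Wu, C. F. J. (2020). Calibration for computer experiments with binary responses and application to cell adhesion study. *J. Amer. Statist. Assoc.* 115. arXiv:1806.01453.

Tsybakov, A. B. (1990). Locally-polynomial algorithms of passive stochastic approximation. *Probl. Control Inf. Theory* 19.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* 43.

Xie, F. and Xu, Y. (2021). Bayesian projected calibration of computer models. *J. Amer. Statist. Assoc.* 116.

Zeng, M., Wen, X., Chen, X., Zhang, Y. and Zhou, W.-X. (2026). Temporal-difference calibration of black-box simulators. arXiv:2610.35311.

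## Appendix A. Results for Gradient Estimation

The kernel $\Phi(x,x')$ vanishes when $x$ and $x'$ lie in different cells, and $|\Phi|\le Ck$ by scaling. Hence $\int\Phi(x,\cdot)^2\le Ck$ and $\|\Pi f\|_\infty\le C\|f\|_\infty$. We also use the approximation bound of Dupont and Scott (1980), summed over the cells:
$$\|f-\Pi f\|\le Ck^{-\beta/d}\|f\|_{H^\beta}\qquad(\beta>0).$$
Together with (2), these facts give
$$\|\Pi\bar g\|_\infty\le C,\qquad\|\Pi\bar g-g_\theta\|\le C(h^{s-1}+k^{-\beta/d}). \tag{8}$$

Fix $\theta$ and $\tilde\eta$. Write $r=p(\cdot,\theta)-\eta$, $\bar r=\bar p-\eta$ and $u=1/(M_1h^2)$. For a vector, $\operatorname{Var}$ denotes the trace of its covariance matrix.

**Lemma A.1.** *The projection estimate satisfies*
$$|E\hat G-G|\le Ca+C\|r\|(h^{s-1}+k^{-\beta/d}),$$
$$\operatorname{Var}\hat G\le C\Big\{\frac1{M_0}+\frac{k}{mK}+\frac{\|\bar r\|^2}{K}1_{\{K<k\}}+u\Big(\|\bar r\|^2+\frac K{M_0}+\frac km\Big)\Big\}.$$
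*The paired estimate satisfies $|E\hat G-G|\le C\|r\|h^{s-1}$ and $\operatorname{Var}\hat G\le C(1/m+u)$.*

*Proof.* Consider (3). Given $A$, for $x\in A$, the variable $\hat r(x)$ has mean $\Pi\bar r(x)$ and variance at most $C(K/M_0+k/m)$. Given $A$, the physical data and the value probes, the mean of $\hat G$ is $G_1=\pi^{-1}\int_A\hat r\bar g$. Explicitly,
$$G_1=\frac1{M_0}\sum_j\{Z_j-\tilde\eta(U_j)\}\Pi\bar g(U_j)-\frac1{m\pi}\sum_i1_A(X_i)\{Y_i-\tilde\eta(X_i)\}\Pi\bar g(X_i). \tag{9}$$
The corresponding conditional variance is at most $Cu\pi^{-1}\int_A\hat r^2$. Each point belongs to $A$ with probability $\pi$, so
$$E|\hat G-G_1|^2\le Cu\big(\|\bar r\|^2+K/M_0+k/m\big). \tag{10}$$
Given $A$ alone, (9) has variance at most $C\{1/M_0+1/(m\pi)\}$ and mean $G_2=\pi^{-1}\int_A\bar r\,\Pi\bar g$.

Now $G_2$ is the mean of $K$ cell averages of $\bar r\,\Pi\bar g$, sampled without replacement. Its variance is zero if $K=k$, and is otherwise at most $C\|\bar r\|^2/K$ by Jensen's inequality. Adding the three variances proves the variance bound. The bias bound follows from (2), (8) and
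$$E\hat G-G=\langle\bar p-p(\cdot,\theta),\Pi\bar g\rangle+\langle r,\Pi\bar g-g_\theta\rangle.$$

For (4), the mean given the physical data is
$$G_1=\langle p(\cdot,\theta)-\tilde\eta,\bar g\rangle-\frac1{m'}\sum_{i\le m'}\{Y_i-\tilde\eta(X_i)\}\bar g(X_i). \tag{11}$$
Since $m'\lfloor M_1/m'\rfloor\ge M_1/2$, we have $E|\hat G-G_1|^2\le Cu$. Finally, $EG_1=\langle r,\bar g\rangle$ and $\operatorname{Var}G_1\le C/m'\le C(1/m+u)$. ∎

**Lemma A.2.** *Let $t=|\theta-\theta^*|$ and $\log^{-5}(n\wedge N)\le w\le1$. If $n\wedge N$ is large enough, depending on $\epsilon$, then each of T1–T3 gives*
$$|E\hat G-G|\le Ca+C\epsilon b(\delta+t),\qquad\operatorname{Var}\hat G\le C_\epsilon w^{-2}R^2+Ct^2,$$
*where $C$ does not depend on $\epsilon$.*

*Proof.* We have $\|r\|\le\delta+Ct$ and $\|\bar r\|\le\delta+Ct+Ca$. The bias bound follows from Lemma A.1.

Note that $1/\gamma-2=(2+\nu)/(s-1)>0$ and $b_0\le b\le1$. Thus $wNh^{2+\nu}\ge c_\epsilon wN^{2\gamma}$ is large, and rounding the sample sizes affects only constants. Moreover,
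$$u\le\frac{C_\epsilon b^{2-1/\gamma}}{wN}\le\frac{C_\epsilon b_0^2}{w}\le1. \tag{12}$$
Hence $u\|\bar r\|^2\le C_\epsilon R^2/w+Ct^2$. Also $1/M_0+1/m\le CR^2/w$.

Under T1, $K=k$ and $uk\le C_\epsilon b_0^{2-d/\beta}/w\le C_\epsilon/w$. This bounds the remaining terms in Lemma A.1.

Under T2, use $1/\kappa=1/\gamma+d/\beta$ and $b^{-1/\kappa}\le1\vee nN\delta^2$ to obtain
$$\frac{uk}n\le\frac{C_\epsilon}w\Big(\frac{b^{2-1/\kappa}}{nN}+\delta^2b_0^2\Big)\le\frac{C_\epsilon}w\Big(\delta^2b^2+\frac1{nN}\Big). \tag{13}$$
The choice of $K$ gives $K/M_0\le k/m+1/M_0$ and $k/(mK)\le1/m+1/M_0$. If $K<k$, it also gives $\delta^2/K\le m\delta^2/(kM_0)\le1/M_0$. These inequalities bound all remaining terms.

Under T3, $b^{-1/\gamma}\le1\vee N\delta^2$, so
$$u\le C_\epsilon w^{-1}(\delta^2b^2+1/N). \tag{14}$$
This proves the variance bound in the last case. ∎

## Appendix B. Proof of Theorem 3.1

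### B.1 Upper Bound

By A1, $G$ is Lipschitz and $\nabla G$ is Hölder of order $1\wedge(s-2)$, uniformly over the class. By A3, $G(\theta^*)=0$ and $\nabla G(\theta^*)=V/2\succeq\mu I$. We can therefore fix $\rho>0$ such that
$$(\theta-\theta^*)^TG(\theta)\ge\tfrac\mu2|\theta-\theta^*|^2\qquad\text{for }|\theta-\theta^*|\le2\rho. \tag{15}$$

*Starting point.* Fix a small constant $\zeta$, a finite $\zeta$-net of $\Theta$, and $I_0=\lceil1/\zeta\rceil$. Let $\theta_0$ minimize, over the net,
$$\hat Q(\theta)=\frac2{I_0}\sum_{i=1}^{I_0}\theta^T\hat G(i\theta/I_0).$$
These finitely many estimates have equal shares summing to $1/2$. They use (3) with $K=k$ if $\beta>0$, and (4) otherwise.

Choose $h$ and $k$ to be constants for which each bias is at most $\zeta$ when $N\ge n_0$. By Lemma A.1, each variance is at most $C_\zeta(1/n+a^2)$. By Chebyshev's inequality, all the errors are at most $2\zeta$ except with probability $C_\zeta R^2$.

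When they are, the Riemann sum satisfies $|\hat Q(\theta)-Q(\theta)+Q(0)|\le C\zeta$ on the net. Then $Q(\theta_0)\le Q(\theta^*)+C\zeta$, and A3 gives $|\theta_0-\theta^*|\le\rho$ for small $\zeta$. Since $\Theta$ is bounded, the exceptional event contributes at most $CR^2$ to the risk.

*Iteration.* Condition on a starting point with $\theta^*\in B$. Projection onto $B$ does not increase the distance to $\theta^*$, and (15) holds on $B$. Put $t_j=|\theta_j-\theta^*|$. Given the past, Lemma A.2 with a sufficiently small fixed $\epsilon$ yields
$$(\theta_{j-1}-\theta^*)^TE\hat G\ge\tfrac\mu2t_{j-1}^2-Ct_{j-1}(\epsilon t_{j-1}+R)\ge\tfrac\mu4t_{j-1}^2-CR^2,$$
$$E|\hat G|^2\le Ct_{j-1}^2+Cw_j^{-2}R^2.$$
Expanding the square in (5) and taking $\sigma$ small gives
$$Et_j^2\le(1-\sigma\mu/4)Et_{j-1}^2+Cw_j^{-2}R^2.$$
Consequently,
$$Et_J^2\le(1-\sigma\mu/4)^J\rho^2+CR^2\sum_{l\ge1}l^4(1-\sigma\mu/4)^{l-1}\le CR^2,$$
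because $J\ge\log^2(n\wedge N)$ and $R^2\ge1/(n\wedge N)$.

*The case $\beta\ge d/2$.* Neither T1 nor the starting point involves $\delta$. Put $y=\sqrt n\delta$. Then $yb_1\le y^{1-2\kappa}N^{-\kappa}$. Since $1-\kappa/\gamma=\kappa d/\beta\le2\kappa$, we have $0<1-2\kappa\le\kappa/\gamma<1$. Hence
$$yb_1\le\{(1\vee y)b_0\}^{\kappa/\gamma}\le1\vee yb_0. \tag{16}$$
Thus $\delta b_*\le n^{-1/2}+\delta b_0$, which completes the proof of (i).

### B.2 Lower Bound

We use Le Cam's method. Suppose two mixtures of data laws, indexed by $\tau=\pm1$, have Kullback–Leibler divergence $\mathrm{KL}\le1/2$. Suppose also that $\theta^*$ is constant on each mixture, with the two values $2\Delta$ apart. By Pinsker's inequality, every estimator errs by at least $\Delta$ with probability at least $1/4$ under some component. It suffices to treat the four terms separately.

Let $v(x)$ be $\alpha$ times the vector of the first $q$ orthonormal Legendre polynomials on $[0,1]$, evaluated at $x_1$. Then $\int vv^T=\alpha^2I$. Fix $\alpha>0$ so that $|z^Tv|\le1/8$ whenever $|z|\le2\sqrt q$. For $\theta^\circ\in[-1/2,1/2]^q$, write
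$$z=\theta-\theta^\circ,\qquad p_0(x,\theta)=\tfrac12+z^Tv(x).$$

Given $h\le1$, let $N_h$ count the runs with $|z|\le h$. We can choose $\theta^\circ$ so that
$$EN_h\le CNh^\nu. \tag{17}$$
For sequential designs this is trivial. For fixed designs it follows by averaging over $\theta^\circ$.

Let $\chi:\mathbb R^q\to[0,1]$ be smooth, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$. Let $e_1$ be the first coordinate vector, and let $\varepsilon>0$ be small. All success probabilities below lie in $[1/4,3/4]$, where the Bernoulli divergence is at most a constant times the squared difference.

*The term $n^{-1/2}$.* Take $p=p_0$ and $\eta=p_0(\cdot,\theta^\circ+\tau\varepsilon n^{-1/2}e_1)$. Both pairs belong to $\mathcal P(0)$. Only the physical data contribute to the divergence, so $\mathrm{KL}\le C\varepsilon^2$, and $\Delta=\varepsilon n^{-1/2}$.

*The term $a$.* Take $h=N^{-1/(2s+\nu)}$ and
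$$\eta=\tfrac12,\qquad p=\tfrac12+\{z+\tau\varepsilon h^s\chi(z/h)e_1\}^Tv. \tag{18}$$
The map in braces vanishes at $z^*=-\tau\varepsilon h^se_1$. It differs from the identity by a map with Lipschitz constant at most $1/2$. Hence $Q\ge\alpha^2|z-z^*|^2/4$, and both pairs belong to $\mathcal P(0)$. The chain rule and (17) give $\mathrm{KL}\le C\varepsilon^2Nh^{2s+\nu}=C\varepsilon^2$, while $\Delta=\varepsilon a$.

*A family with discrepancy.* Assume $\delta>0$. Choose a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ that is a $q$th derivative in $x_1$ of a bump function. Let $\phi_j$ be its translate and dilate onto cell $j$, with unchanged height. For $\omega\in\{\pm1\}^k$, put $f_\omega=\sum_j\omega_j\phi_j$. Then
$$\langle f_\omega,v\rangle=0,\qquad\|f_\omega\|=\|\phi\|,\qquad\|f_\omega\|_{H^\beta}\le Ck^{\beta/d}.$$
The last bound follows by differentiation for integer $\beta$ and by interpolation otherwise. With $\psi(z)=z_1\chi(z)$, set
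$$\eta=\tfrac12+\tfrac14\tau\delta f_\omega,\qquad p=p_0+\varepsilon h^s\psi(z/h)f_\omega. \tag{19}$$
Condition A1 holds, and A2 holds if $h^{s-1}k^{\beta/d}\le2^\beta$. By orthogonality,
$$Q=\alpha^2|z|^2+\|\phi\|^2\{\tau\delta/4-\varepsilon h^s\psi(z/h)\}^2.$$
The Hessian of the second term is $O(\varepsilon)$, so $\nabla^2Q\succeq\alpha^2I$. On $|z|\le h/2$ the function $Q$ is quadratic, with stationary point
$$z^*=\tau\,\frac{\|\phi\|^2\varepsilon\delta h^{s-1}}{4(\alpha^2+\|\phi\|^2\varepsilon^2h^{2s-2})}\,e_1 .$$
For small $\varepsilon$ this point lies in that ball, so it is the global minimizer and A3 holds. Also $Q(\theta^*)\le Q(\theta^\circ)\le\delta^2$. Thus (19) belongs to $\mathcal P(\delta)$, its target does not depend on $\omega$, and $\Delta\asymp\varepsilon\delta h^{s-1}$.

*The term $\delta b_0$.* In (19), take $k=1$, $\omega=\tau$ and $h=N^{-1/(2s+\nu)}$. The function $\eta$ is the same for both signs. As for (18), $\mathrm{KL}\le C\varepsilon^2$.

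*The term $\delta b_*$.* Take $h^{s-1}=b_*$. Let $k=\lceil b_*^{-d/\beta}\rceil_d$ if $\beta>0$, and $k=\lceil n^4\rceil_d$ if $\beta=0$. Let $P_\tau$ be the mixture of (19) over uniform $\omega$. Shared random signs are a standard device for bilinear functionals (Robins et al., 2009). Here we must also allow for an adaptive design.

The physical data have the same law under $P_+$ and $P_-$, by the symmetry $\omega\mapsto-\omega$. Half their log-likelihood ratio for $\omega_j=1$ against $\omega_j=-1$ is $\tau\Lambda_j$, where
$$\Lambda_j=\sum_{i=1}^n(2Y_i-1)\operatorname{artanh}\{\delta\phi_j(X_i)/2\}.$$

Condition on the procedure's internal randomness, the physical data and the first $l-1$ runs. The likelihood of $\omega$ factors over the cells. The posterior mean of $\omega_j$ is therefore $\tanh(\tau\Lambda_j+\Gamma_{jl})$, where $\Gamma_{jl}$ is half the log-likelihood ratio from the earlier runs in cell $j$. The function $\Gamma_{jl}$ of the data does not involve $\tau$, because $p$ in (19) does not.

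The two posterior means thus differ by at most $2(1\wedge|\Lambda_j|)$. Let $j(l)$ be the cell of run $l$ and $z_l$ its centered parameter. The chain rule gives
$$\mathrm{KL}(P_+,P_-)\le C\varepsilon^2h^{2s}\,E_+\sum_{l\le N}(1\wedge\Lambda_{j(l)}^2)\,1_{\{|z_l|\le h\}}. \tag{20}$$

Let $n_j$ count the physical sites in cell $j$, and let $n_{\max}=\max_jn_j$. Given these sites and $\omega$, the variable $\Lambda_j$ is a sum of $n_j$ independent terms. Each is bounded by $\delta$ and has mean at most $\delta^2$ in absolute value. Writing $\bar\Lambda_j$ for the conditional mean, we obtain
$$1\wedge\Lambda_j^2\le2(\Lambda_j-\bar\Lambda_j)^2+2\delta^2n_j. \tag{21}$$
There are three cases.

1. *Fixed design.* The design is independent of the $\Lambda_j$, and (21) has expectation at most $4n\delta^2/k$. By (17) and (20),
$$\mathrm{KL}\le C\varepsilon^2nN\delta^2h^{2s+q}/k\le C\varepsilon^2nN\delta^2b_*^{1/\kappa}\le C\varepsilon^2.$$

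2. *Sequential design, $\beta=0$.* We have $|\Lambda_j|\le\delta n_{\max}$. Since $P(n_{\max}>1)\le n^2/k$, we also have $En_{\max}^2\le2$. Hence $\mathrm{KL}\le C\varepsilon^2N\delta^2b_*^{1/\gamma}\le C\varepsilon^2$.

3. *Sequential design, $\beta>0$.* At most $n$ cells are occupied. Hoeffding's inequality, a union bound and (21) give
$$E\max_j(1\wedge\Lambda_j^2)\le C\delta^2\log(2n)\,En_{\max}.$$
Moreover, $Ee^{n_{\max}}\le1+k(e^{2n/k}-1)\le3ne^{2n/k}$, so $En_{\max}\le2n/k+\log(3n)$. Since $b_*=b_1\wedge b_2$,
$$\mathrm{KL}\le C\varepsilon^2\log^2n\,\big(nN\delta^2b_*^{1/\kappa}+N\delta^2b_*^{1/\gamma}\big)\le C\varepsilon^2\log^2n.$$

Take $\varepsilon=c$ in the first two cases and $\varepsilon=c/\log n$ in the third. For $\beta\ge d/2$ the third case is unnecessary, by (16). This proves (ii). ∎

## Appendix C. Proof of Theorem 3.2

**Proof of (i).** We may replace $\delta$ by $\delta\vee n^{-1/2}$. This enlarges the class and preserves (6). Indeed, (6) implies $N/n\to\infty$, so $b_0$ and $b_*$ tend to zero at $\delta=n^{-1/2}$. Put
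$$b=b_0\vee b_*,\qquad \xi=\sqrt n(a+\delta b),\qquad w=\sqrt\xi\vee(\log n)^{-1}.$$
Then $b\le\xi\to0$ and $w\to0$.

*Preliminary estimates.* Use three disjoint blocks of data, each with share $w$.

The first block gives $\tilde\theta$ by Theorem 3.1(i). Replacing $(n,N)$ by $(wn,wN)$ multiplies $R$ by at most $C/w$. Thus $t=|\tilde\theta-\theta^*|$ satisfies
$$t=O_p(w^{-1}n^{-1/2})=O_p(n^{-1/2}\log n),\qquad bt=o_p(n^{-1/2}). \tag{22}$$

The second block gives the histogram regression estimate $\tilde\eta$ on $\lceil\sqrt{wn}\rceil_d$ cells, set to zero on empty cells. Its mean squared $L_2$ distance from the cell averages of $\eta$ is $O((wn)^{-1/2})$. Cell averaging converges to the identity uniformly on compact subsets of $L_2$. Hence $\|\tilde\eta-\eta\|=o_p(1)$ along admissible sequences.

The third block supplies $q+1$ estimates of $G$ with $h=n^{-c_1}$. They use (3) with $K=k=\lceil n^{c_1}\rceil_d$, or (4) if $\beta=0$. For small $c_1>0$, Lemma A.1 bounds their mean squared errors by $Cn^{-2c_2}$ for some $c_2>0$, uniformly in $\theta$. Take coordinate differences at $\tilde\theta$, directed into $\Theta$, with step $n^{-c_2/2}$. By (22) and the Hölder continuity of $\nabla G$, the resulting matrix satisfies
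$$\hat H=V/2+O_p(n^{-c_3})\qquad\text{for some }c_3>0. \tag{23}$$

*Newton step.* Compute $\hat G(\tilde\theta)$ with offset $\tilde\eta$, using a quarter of the runs and all $m=n(1-o(1))$ remaining physical observations. Use whichever of T2 and T3 applies, with $\epsilon=1$. Since $M_0/n\to\infty$, eventually $K=k$ under T2 and $m'=m$ under T3. Define
$$\hat\theta=\tilde\theta-\hat H^{-1}\hat G(\tilde\theta),$$
with $\hat\theta=\tilde\theta$ if $\hat H$ is singular.

Condition on the preliminary blocks. By Lemma A.1 and (22), the bias of $\hat G$ is $O(a+b\delta+bt)=o_p(n^{-1/2})$. Apply (12)–(14) with constant share. Together with (10), or the bound following (11), they give $\hat G-G_1=o_p(n^{-1/2})$. The first sum in (9) has variance $O(1/M_0)=o(1/n)$.

Put $F(x,y)=\{y-\tilde\eta(x)\}\Pi\bar g(x)$, where $\Pi$ is the identity under T3. We have shown that
$$\hat G(\tilde\theta)=G(\tilde\theta)-\frac1m\sum_i\{F(X_i,Y_i)-EF\}+o_p(n^{-1/2}).$$

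The function $F^*(x,y)=\{y-\eta(x)\}g_{\theta^*}(x)$ has mean zero. By (2), (8) and A1, its $L_2$ distance from $F$ is at most $C(\|\tilde\eta-\eta\|+b+t)=o_p(1)$. By Chebyshev's inequality, we may replace $F-EF$ by $F^*$. Since $m/n\to1$, we may then replace the average by the average over all $n$ observations. Each replacement costs $o_p(n^{-1/2})$.

Finally,
$$G(\tilde\theta)=\tfrac12V(\tilde\theta-\theta^*)+O(t^{2\wedge(s-1)}).$$
Substituting into the Newton step and using (22) and (23) proves (7). The normal limit follows from the central limit theorem.

*Covariance estimate.* With another quarter of the runs, take pairs $D,D'$ of independent derivative probes at $(U,\tilde\theta)$, where $U$ is uniform and $h=n^{-c_1}$. Let $\hat W$ be the symmetrized average of $\tilde\eta(U)\{1-\tilde\eta(U)\}DD'^T$. Its conditional mean is $W+o_p(1)$. Its conditional variance is $O(1/(Nh^{4+\nu}))=o(1)$ for small $c_1$. Thus $\hat\Sigma=\hat H^{-1}\hat W\hat H^{-T}$ is consistent.

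**Proof of (ii).** Consider either the two pairs (18), or the two pairs used for the term $\delta b_0$ in Appendix B.2. In each case, the two signs share the same function $\eta$, namely $1/2$ or $1/2+\delta\phi/4$. Both sequences are admissible. Also $g_{\theta^*}\to v$ uniformly and $V\to2\alpha^2I$. If (7) holds, then under both signs
$$\hat\theta-\frac1{\alpha^2n}\sum_{i=1}^n\{Y_i-\eta(X_i)\}v(X_i)=\theta^*+o_p(n^{-1/2}).$$
The left side is the same statistic under both signs. By Appendix B.2, under one sign it errs by at least $ca$, respectively $c\delta b_0$, with probability at least $1/4$. Hence $\sqrt n(a+\delta b_0)\to0$.

For $\beta\ge d/2$, the first inequality in (16) now gives $\sqrt n\delta b_*\to0$. For a sequential design with constant $\delta$, the same conclusion follows from $\delta b_*\le\delta^{1/s}b_0$.

**Proof of (iii).** Again replace $\delta$ by $\delta\vee n^{-1/2}$, which preserves the hypothesis because $\beta>0$. Since $\gamma<1/2$ and $N\asymp n$, the hypothesis forces $\delta\to0$. The quantity $\sqrt n\delta b_2$ is bounded away from zero, so $b_*=b_1$ eventually.

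Define $b$ and $w$ as in (i), now with $\xi=\sqrt n\delta b$. Since $R=O(n^{-1/2})$, the preliminary estimates have the same properties as before.

In the Newton step, use (3) with $h$ and $k$ from T2 and with $K=k$. Take $M_1=\lfloor cwN\rfloor$ derivative probes, and spend all remaining runs on $M_0=N(1-o(1))$ value probes. The bias is again $o_p(n^{-1/2})$. By (10), (12) and (13), conditionally on the preliminary blocks,
$$E|\hat G-G_1|^2\le\frac Cw\Big\{\delta^2b^2+b_0^2(t^2+a^2)+\frac1{nN}\Big\}=o_p(1/n).$$

The two sums in (9) are conditionally independent and have bounded summands. Both $\|\tilde\eta-\eta\|$ and $\|p(\cdot,\tilde\theta)-\eta\|$ are $o_p(1)$, so a summand of either sum has covariance $W+o_p(1)$. The Lindeberg theorem, applied conditionally, gives
$$2V^{-1}\sqrt n\{\hat G(\tilde\theta)-G(\tilde\theta)\}\xrightarrow{d}\mathcal N\big(0,(1+1/\lambda)\Sigma_\infty\big).$$
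Substituting into the Newton step as in (i) completes the proof. ∎
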